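# A Short Proof of Convergence of Gradient Descent for Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of a theorem of Pitaval, Dai and Tirkkonen: from a uniformly random starting point, Grassmannian gradient descent with infinitesimal steps converges almost surely to a global minimizer of the low-rank approximation problem. The proof takes the determinant and the trace of a single matrix differential equation. It uses no singular vectors and no gap between singular values, and it shows that the orthonormal basis converges, as well as its span. The argument extends to constant step sizes below a threshold depending on the matrix, the rank and the starting point.**

## I. Introduction

Suppose that a best rank-$r$ approximation of a matrix is sought by gradient descent over $r$-dimensional subspaces. The objective is not convex and in general has saddle points. Pitaval, Dai and Tirkkonen [1] showed that an ideal descent from a random point nevertheless converges to a global minimizer with probability one. This paper is concerned with how little is needed to prove their theorem.

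The problem is solved by the truncated singular value decomposition [2], and its gradient methods belong to the framework of optimization under orthogonality constraints [3]. The ideal descent is also known as Oja's subspace flow. Earlier convergence arguments can be grouped as follows.

*Distance to the Optimum:* The proof in [1], which extends the rank-one result of [4], shows that the Fubini-Study distance to the optimal subspace decreases. It combines a determinant expansion, the equality case of von Neumann's trace inequality, and a separate argument for convergence to a stationary point. It is written for $\sigma_r>\sigma_{r+1}$, and the case of equal singular values is asserted in a remark. A determinant also measures progress in the streaming analysis of [5]. Finite steps are treated in [6] through a weak form of geodesic convexity, which without a gap gives convergence of the objective values.

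*Explicit Solution:* Yan, Helmke and Moore [7] represented the solutions of Oja's flow and proved exponential convergence for real positive definite matrices, with a dominant limit for almost all starting points under a gap. Singular matrices are treated in [8] and nonsymmetric ones in [9]. The shortest earlier proof known to us is the version of this approach in [10, Sec. II-A and Remark 1]. It assumes a gap and follows the subspace in eigenvector coordinates.

*General Dynamical Tools:* The Łojasiewicz inequality gives convergence to a single point, and the stable manifold theorem excludes saddles. See [11], [12] for their use on closely related flows.

We prove the theorem of [1] for every matrix, without solving the flow or classifying its stationary points. The overlap between the trajectory and any global minimizer obeys one linear equation. Its determinant shows that the excess cost is integrable in time. Its trace, taken with a limit point of the trajectory as the minimizer, changes no faster than the excess cost. This forces the whole trajectory to converge.

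Several ingredients are borrowed. The derivative of the determinant is essentially [1, Eq. (42)], which we rederive and then integrate. The algebraic identity behind the overlap equation also appears in [6, Eq. (17)]. Measuring the distance to a limit point is the device of Opial [13] and Bruck [14]. To our knowledge, the trace estimate that joins these ingredients has not been used for this problem.

## II. Preliminaries on Manifolds

The Stiefel manifold

$$\mathcal V=\{U\in\mathbb C^{n\times r}\mid U^HU=I_r\}$$

is compact. The column space $[U]$ of $U\in\mathcal V$ is a point of the Grassmann manifold and depends continuously on $U$. For $U,V\in\mathcal V$, the matrix $V^HU$ is a contraction, and

$$|\det(V^HU)|\le 1,\qquad \|U-V\|_F^2=2r-2\,\Re\,\mathrm{Tr}(V^HU). \tag{1}$$

A uniformly distributed point of $\mathcal V$ can be written as $U=G(G^HG)^{-1/2}$, where $G$ has independent standard complex Gaussian entries. For fixed $W\in\mathcal V$, the polynomial $\det(W^HG)$ equals one at $G=W$, so its zero set has measure zero. Hence

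$$\det(W^HU)\neq0\quad\text{with probability one.} \tag{2}$$

## III. Gradient Descent Procedure for Low-Rank Matrix Approximation

### A. Objective Function

Let $A\in\mathbb C^{n\times p}$ and $1\le r\le p\le n$. Put $C=AA^H$ and $S_U=U^HCU$. The best approximation of $A$ with columns in $[U]$ is $UU^HA$, so the problem is to minimize

$$f(U)=\|A-UU^HA\|_F^2=\mathrm{Tr}\,C-\mathrm{Tr}\,S_U,\qquad U\in\mathcal V. \tag{3}$$

By compactness, the minimum $f_{\min}$ is attained. The optimal subspace need not be unique.

### B. Descent with Infinitesimal Steps

With the normalization of [1], the negative gradient is

$$N(U)=(I-UU^H)CU=CU-US_U,$$

and descent with infinitesimal steps is the flow

$$\dot U=N(U). \tag{4}$$

Since $U^HN(U)=0$, the field $N$ is tangent to the compact manifold $\mathcal V$. Solutions therefore remain in $\mathcal V$ and exist for all $t\geq0$.

## IV. Convergence Result

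We first record the descent property in matrix form. From $CU=N+US_U$ and $U^HN=0$ we get $U^HCN=N^HN$. Thus, along the flow,

$$\frac{d}{dt}S_U=2N^HN\succeq0,\qquad \frac{d}{dt}f(U)=-2\|N\|_F^2. \tag{5}$$

In particular, a global minimizer $V$ has $N(V)=0$, since otherwise the flow started at $V$ would lower $f$. Equivalently, $V^HC=S_VV^H$.

**Theorem 1.** *Let $A$ be arbitrary and let $U(0)$ be uniformly distributed on $\mathcal V$. With probability one, the solution $U(t)$ of (4) converges as $t\to\infty$ to a global minimizer of $f$.*

*Proof:* Let $g(t)=f(U(t))-f_{\min}\ge0$. For any global minimizer $V$ we have $g=\mathrm{Tr}(S_V-S_U)$, and the overlap $X=V^HU$ satisfies

$$\dot X=V^H(CU-US_U)=S_VX-XS_U. \tag{6}$$

*The determinant.* Apply (6) to a global minimizer $W$ fixed in advance. Jacobi's formula gives

$$\frac{d}{dt}\det X=\mathrm{Tr}\big(\mathrm{adj}(X)\dot X\big)=\mathrm{Tr}(S_W-S_U)\det X=g\det X,$$

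so that

$$\det(W^HU(t))=\det(W^HU(0))\,\exp\int_0^tg(s)\,ds. \tag{7}$$

The left side is bounded by (1), and almost surely $\det(W^HU(0))\ne0$ by (2). Hence $g$ is integrable on $[0,\infty)$.

*The trace.* By integrability and compactness, there are times $t_k\to\infty$ with $g(t_k)\to0$ and $U(t_k)\to V$ for some $V\in\mathcal V$. This $V$ is a global minimizer. By (5), $S_{U(t)}$ increases to $S_V$. At each time we can therefore write $S_V-S_U=BB^H$, with $\|B\|_F^2=g$. Equation (6) for this $V$ and the Cauchy-Schwarz inequality give

$$\Big|\frac{d}{dt}\mathrm{Tr}(V^HU)\Big|=\big|\mathrm{Tr}(BB^HV^HU)\big|\le\|VB\|_F\,\|UB\|_F=g. \tag{8}$$

Since $g$ is integrable, $\mathrm{Tr}(V^HU(t))$ has a limit. Along the times $t_k$ this limit is $r$, so $U(t)\to V$ by (1). ∎

## V. Discussions

### A. Comparison with Earlier Proofs

The argument of [1] uses the sign of the derivative of the determinant, and so must locate the points where that derivative vanishes. Integrating it, as in (7), removes the need for the trace inequality, its equality case, and the preliminary convergence to a stationary point.

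The explicit-solution proof in [9], [10] has the following steps.

1. Identify $[U(t)]$ with the column space of $e^{tC}U(0)$.
2. Diagonalize $C$ and invert a block, to write this space as a graph over the leading eigenspace.
3. Use the gap to show that the graph, and then the error in the projector, decay exponentially.
4. Bound $\|\dot U\|$ by that error and integrate.

The theorem of [2] then identifies the limit as a minimizer. When $\sigma_r=\sigma_{r+1}$, the graph need not tend to zero, and its limit must be identified and shown to be optimal by a further argument.

The proof in Section IV needs none of these constructions and has no separate degenerate case. It uses the minimizers only through their existence and the equation $N(V)=0$. In exchange, it does not give the exponential rate of the explicit solution.

### B. Basin of Attraction and Rate

The proof applies whenever $\delta=|\det(W^HU(0))|>0$ for some global minimizer $W$. This condition is also necessary. If $U(t)$ tends to a global minimizer $V$, then $\det(V^HU(t))\to1$, and (7) with $W=V$ gives $\det(V^HU(0))\neq0$.

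Since $g$ is nonincreasing, (1) and (7) also give, for $\delta>0$ and $t>0$,

$$f(U(t))-f_{\min}\le\frac{\log(1/\delta)}{t}.$$

For algebraic rates with finite steps, see [6].

### C. Finite Steps

The procedure of [1] with constant step $\alpha$ moves along Grassmannian geodesics [3]. With $N_k=N(U_k)$ and $M_k=(N_k^HN_k)^{1/2}$, it reads

$$U_{k+1}=\gamma_k(\alpha),\qquad \gamma_k(s)=U_k\cos(sM_k)+N_kM_k^{-1}\sin(sM_k). \tag{9}$$

Here $M_k^{-1}\sin(sM_k)$ is defined by its power series, so $M_k$ may be singular. Theorem 1 also holds if an infinitesimal step is understood as a sufficiently small constant one.

**Proposition 1.** *There is a constant $K$, depending only on $A$ and $r$, with the following property. If $W$ is a global minimizer, $\delta=|\det(W^HU_0)|>0$ and $0<\alpha\le\delta/K$, then the iterates (9) converge to a global minimizer.*

By (2), $\delta>0$ for almost every $U_0$. The proof, given in the Appendix, repeats the two steps of Section IV with sums in place of integrals.

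## VI. Conclusion

Almost sure convergence of the ideal gradient descent to a global minimizer follows from the determinant and the trace of the overlap equation (6). Repeated singular values need no special treatment, and the same two steps cover constant step sizes that are small enough for the given starting point.

## Appendix

### Proof of Proposition 1

Put $h_k=\|N_k\|_F$. Since $U_k^HN_k=0$, the curve in (9) satisfies

$$\gamma_k^H\gamma_k=I_r,\qquad \dot\gamma_k(0)=N_k,\qquad \dot\gamma_k^H\dot\gamma_k=M_k^2,\qquad \ddot\gamma_k=-\gamma_kM_k^2.$$

Thus it stays in $\mathcal V$, with $\|\dot\gamma_k\|_F=h_k$ and $\|\ddot\gamma_k\|_F\le h_k^2$. By Taylor's theorem, any polynomial in the entries of $U$ and their conjugates changes in one step by $\alpha$ times its derivative along (4), up to an error $O(\alpha^2h_k^2)$.

Let $V$ be any global minimizer, and write

$$S_k=S_{U_k},\quad g_k=f(U_k)-f_{\min},\quad d_k=\det(W^HU_k),\quad \tau_k=\mathrm{Tr}(V^HU_k).$$

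The derivatives computed in Section IV give

$$\|S_{k+1}-S_k-2\alpha N_k^HN_k\|_F\le c\alpha^2h_k^2, \tag{10}$$

$$|g_{k+1}-g_k+2\alpha h_k^2|\le c\alpha^2h_k^2, \tag{11}$$

$$|d_{k+1}-(1+\alpha g_k)d_k|\le c\alpha^2h_k^2, \tag{12}$$

$$\big|\tau_{k+1}-\tau_k-\alpha\,\mathrm{Tr}\big((S_V-S_k)V^HU_k\big)\big|\le c\alpha^2h_k^2. \tag{13}$$

By compactness of $\mathcal V$, the constant $c>0$ can be chosen to depend only on $A$ and $r$. Set $K=c\max\{1,2\|A\|_F^2\}$. Since $\delta\le1$ and $g_0\le\|A\|_F^2$, the hypothesis gives $c\alpha\le1$ and $c\alpha g_0\le\delta/2$. From (11), $\alpha h_k^2\le g_k-g_{k+1}$, and hence

$$\alpha\sum_{j\ge k}h_j^2\le g_k. \tag{14}$$

*The determinant.* By (12), $|d_{k+1}|\ge(1+\alpha g_k)|d_k|-c\alpha^2h_k^2$. Summing and using (14), we obtain for every $m$

$$1\ge|d_m|\ge\delta-c\alpha g_0+\alpha\sum_{k<m}g_k|d_k|\ge\frac\delta2+\alpha\sum_{k<m}g_k|d_k|.$$

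This shows first that $|d_m|\ge\delta/2$ for all $m$, and then that $\sum_kg_k<\infty$.

*The trace.* Take $V$ to be a limit point of $(U_k)$. It is a global minimizer because $g_k\to0$. By (10) and (14),

$$\|S_V-S_k\|_F\le\sum_{j\ge k}\|S_{j+1}-S_j\|_F\le3\alpha\sum_{j\ge k}h_j^2\le3g_k.$$

Since $\|V^HU_k\|_F\le\sqrt r$, inequalities (13) and (14) now give

$$|\tau_{k+1}-\tau_k|\le(3\sqrt r+c)\,\alpha g_k,$$

which is summable. So $\tau_k$ converges. Its limit is $r$ because a subsequence of $(U_k)$ tends to $V$, and (1) gives $U_k\to V$. ∎
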